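\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{cor}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{{\mathsf T}}

\title[Optimal Worst-Case Contraction with a Finite Horizon]{A Receding Horizon Strategy with Optimal Worst-Case Contraction Rate for Time-Varying Linear Systems with Bounded Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider time-varying linear systems whose optimal quadratic cost, from any time and any state $x$, is at most $\sigma\|x\|^2$, and deterministic controllers that see the system matrices only $H$ steps ahead. We determine the best contraction rate that can be guaranteed over all such systems, in all dimensions. It is given by a $2\times2$ matrix inequality with one free parameter, and an explicit linear receding horizon strategy comes arbitrarily close to it. In particular, the class can be stabilized if $H>\sigma/3$ and cannot if $H<\sigma/4$. The guaranteed rate equals that of an unlimited horizon exactly when $(\sigma/(1+\sigma))^H\le 1/2$. For linear systems with interval-wise energy constraints we obtain the corresponding threshold for local stabilization.
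\end{abstract}

\maketitle

\section{INTRODUCTION}

Our aim is to find how far ahead a controller must look in order to contract the state at a given rate. The question is prompted by the work of Arvelo and Martins \cite{AM} on interval-wise total energy constraints (ITEC), which model, for instance, a solar-powered plant that runs on a battery at night. Their receding horizon control (RHC) strategy rests on three numbers: a bound on the cost, a contraction factor and a horizon. The three are assumed to be compatible, and in their example the contraction factor is found by trial. We ask which triples are in fact achievable when the model is a forecast, available only over the horizon.

In RHC, a finite plan is computed, its beginning is applied, and a new plan is made. Stability is usually enforced by a condition inside the horizon, such as a zero final state \cite{KP} or a contractive constraint \cite{YP,AM}. A second line of work assumes only a bound $\sigma\|x\|^2$ on the optimal cost and takes the horizon long enough \cite{GMTT,G09,GPSW,KZG}. For large $\sigma$, the estimate of \cite{GPSW} without terminal weight asks for about $\sigma\ln\sigma$ steps if one input of each plan is applied, and for about $2\sigma\ln2$ steps if half of each plan is applied. The applied length can also be chosen online \cite{PW}, and with more than $\sigma$ steps some state of an optimal plan is necessarily smaller than the current one.

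These results cover nonlinear systems, but each concerns a particular scheme. They do not say what the best controller can do. Nor do they apply to horizons shorter than $\sigma$, within which no contraction need be possible.

We answer the question for time-varying linear systems. For each horizon $H$ and factor $\beta>0$ we give a critical level $s_H(\beta)$. If $\sigma<s_H(\beta)$, an explicit linear strategy makes $\|x(t)\|^2$ decay faster than $\beta^t$ for every system with cost bound $\sigma$. Its constants depend neither on the dimensions nor on the norms of the system matrices. If $\sigma>s_H(\beta)$, no deterministic controller guarantees the rate $\beta$, whatever its memory or computing power. Two thresholds follow. Stabilization becomes possible at a horizon between $\sigma/4$ and $\sigma/3$. From about $\sigma\ln 2$ on, a longer horizon does not improve the guaranteed rate at all.

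Besides \cite{GPSW}, the closest works are those on time-varying linear systems with predictions. In \cite{Lin} and \cite{Qu}, sufficient horizons are derived from controllability-type assumptions. In \cite{ELD}, controllers with preview are synthesized by matrix inequalities for a given finite family of modes. Here the family is not known, and the result is a threshold with matching bounds. Our Lemma \ref{lem2} is a quadratic constraint in the spirit of \cite{MR}, and the last step of the stability proof is a familiar argument of Datko type \cite{Datko}.

Section \ref{secprob} states the problem, and section \ref{secsigma} defines the class of systems and the critical level. Section \ref{secalg} contains the strategy, the main theorem and its consequences, including the one for ITEC. Section \ref{secex} gives examples and section \ref{seccon} concludes. Two lemmas are proved in the appendix.

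\section{PROBLEM STATEMENT}\label{secprob}

Consider the system
\begin{equation}\label{dyn}
x(t+1)=A_tx(t)+B_tu(t),\qquad t\ge0,
\end{equation}
with state and input in Euclidean spaces of arbitrary finite dimensions. The cost incurred from time $t$ is
\[
J_t=\sum_{j=t+1}^\infty\big(\|x(j)\|^2+\|u(j-1)\|^2\big).
\]
A \emph{controller with horizon $H\ge1$} is any deterministic rule that computes $u(t)$ from $x(0),\dots,x(t)$ and the matrices $(A_j,B_j)$ with $j\le t+H-1$. It can thus predict the state up to time $t+H$ and no further. It may know the parameters of the class to which the system belongs.

Following \cite{AM}, we also consider the constraints
\begin{equation}\label{itec}
\|u(t)\|\le\bar u\quad(t\ge0),\qquad
\sum_{t=(2p-1)N}^{2pN-1}\|u(t)\|^2\le C\quad(p\ge1),
\end{equation}
where $\bar u\in(0,\infty]$ and $C>0$. We call the constrained intervals \emph{nights}. The inputs are unconstrained until Corollary \ref{cor2}, where \eqref{itec} is imposed.

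\section{$\sigma$-STABILIZABILITY}\label{secsigma}

We assume only that the system could be regulated at a bounded cost if its whole future were known. This is the cost controllability condition of the works cited above. Unlike in \cite{AM}, our $\sigma$ bounds the infinite horizon cost, and our $\beta$ is a factor per step.

\begin{mydef}\label{def1}
Let $\sigma>0$. System \eqref{dyn} is $\sigma$-stabilizable if, for every $t$ and every value of $x(t)$, some input sequence achieves $J_t\le\sigma\|x(t)\|^2$.

We denote by $\beta^*(\sigma,H)$ the infimum of the $\beta>0$ for which there are a controller with horizon $H$ and a constant $\kappa$ such that $\|x(t)\|^2\le\kappa\beta^t\|x(0)\|^2$ for all $\sigma$-stabilizable systems, all $x(0)$ and all $t$.
\end{mydef}

Fix $H$ and $\beta>0$. For $\sigma>0$, $0<\rho<\min\{1,1/\beta\}$ and $1\le k\le H$, put
\begin{gather}
b_k=\Big(\frac{\beta(1+\sigma)}{\sigma}\Big)^{(H-k)/2},\qquad c_k=b_1+\dots+b_k,\label{bk}\\
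\omega_k=\beta^k\ \ (k<H),\qquad\omega_H=\frac{\beta^H}{1-\beta\rho},\qquad
W(\rho)=\frac{\beta^H\rho}{(1-\rho)(1-\beta\rho)},\notag
\end{gather}
and define a quadratic form on $\mathbb R^2$ by
\[
Q_{\sigma,\rho}(y,h)=\sigma\big(y^2+W(\rho)h^2\big)-\sum_{k=1}^H\omega_k(y+c_kh)^2 .
\]

\begin{mydef}\label{def2}
The critical level is
\[
s_H(\beta)=\begin{cases}
\beta/(1-\beta),&\beta^H\le1/2,\\
\min\{\sigma: Q_{\sigma,\rho}\text{ is positive semidefinite for some }\rho\},&\beta^H>1/2.
\end{cases}
\]
\end{mydef}

Lemma \ref{lem1} shows that the minimum exists. For later use we record the identity
\begin{equation}\label{ident}
\frac{\beta^H}{1-\beta\rho^2}+W(\rho)\,\frac{\beta(1-\rho)^2}{1-\beta\rho^2}=\omega_H .
\end{equation}

\section{RELAXED HORIZON CONTROL}\label{secalg}

Our strategy starts from RHC with a zero final state and relaxes the dynamics along the plan. The relaxation is computed by a recursion that runs forward in time.

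Let $\bar A_t=A_t/\sqrt\beta$. A \emph{plan} at time $t$ is a vector $z=(z_t,\dots,z_{t+H-1})$ with blocks $z_j=(\hat x_j,\hat u_j)$. A \emph{multiplier} at time $t$ is a vector $\lambda=(\lambda_t,\dots,\lambda_{t+H})$ with blocks in the state space. Define a matrix $F_t$ by
\[
(F_tz)_j=\hat x_j-\bar A_{j-1}\hat x_{j-1}-B_{j-1}\hat u_{j-1},\qquad t\le j\le t+H,
\]
where terms that are not part of the plan are omitted. Then
\begin{equation}\label{Ft}
(F_t^\tp\lambda)_j=\big(\lambda_j-\bar A_j^\tp\lambda_{j+1},\,-B_j^\tp\lambda_{j+1}\big),\qquad t\le j<t+H.
\end{equation}
For both plans and multipliers, $\iota$ places a vector in the first block and fills the others with zeros. The map $U$ turns a vector at time $t+1$ into one at time $t$ by deleting its last block and putting a zero block in front.

The equation $F_tz=\iota x$ says that $z$ steers $x$ to zero in $H$ steps. When it is solvable, its solution of least norm is $z=F_t^\tp\pi$ with $F_tF_t^\tp\pi=\iota x$. We will add a matrix $M_t$, not symmetric in general, to $F_tF_t^\tp$.

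Given multipliers $\lambda^t$ at successive times, with $\lambda^t=0$ for $t<0$, we define the first value of block $j\ge0$ and its later \emph{revisions} by
\[
D_0(j)=\lambda_j^{j-H},\qquad D_k(j)=\lambda_j^{j-H+k}-\lambda_j^{j-H+k-1}\quad(1\le k\le H).
\]
The parameters of the strategy are $\beta$ and a real symmetric matrix $g=(g_{kl})_{k,l=0}^H$.

\begin{alg}\label{algo}{\bf RHC with relaxed dynamics}
\begin{enumerate}
\item Set $t=0$.
\item Measure $x(t)$ and form $F_t$. If $t\ge1$, compute
\[
L_{t-1}=(E_{t-1}^\tp)^{-1}\big(M_{t-1}^\tp U+F_{t-1}UF_t^\tp\big).
\]
\item Form the matrix $M_t$ of the following linear map. Given $\lambda^t$, generate $\lambda^i=L_i\lambda^{i+1}$ for $\max\{0,t-H+1\}\le i<t$. Then set $(M_t\lambda^t)_t=0$ and
\[
(M_t\lambda^t)_j=\sum_{l=0}^{k-1}g_{kl}D_l(j)\qquad\text{for }j=t+H+1-k,\quad1\le k\le H.
\]
\item Put $E_t=F_tF_t^\tp+M_t$, compute the plan $z=F_t^\tp E_t^{-1}\iota x(t)$, and apply $u(t)=\sqrt\beta\,\hat u_t$.
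\item Increase $t$ by one and return to step 2.
\end{enumerate}
\end{alg}

This is a linear state feedback with horizon $H$. Its storage and its work per step do not grow with $t$. Our main result is that no controller guarantees a better rate.

\begin{thm}\label{thm1}
Let $H\ge1$, $\beta>0$ and $\sigma>0$.

\emph{(a)} If $\sigma<s_H(\beta)$, there are a matrix $g$, given by \eqref{gdef}, and constants $\kappa$ and $\beta_-<\beta$, all depending only on $(\sigma,\beta,H)$, with the following property. For every $\sigma$-stabilizable system, the matrices $E_t$ of Algorithm \ref{algo} are invertible, and the closed loop satisfies
\[
\|x(T)\|^2+\|u(T)\|^2\le\kappa\,\beta_-^{T-t}\|x(t)\|^2,\qquad T\ge t\ge0.
\]

\emph{(b)} If $\sigma>s_H(\beta)$, there is $\beta_+>\beta$ with the following property. For every controller with horizon $H$ there are a $\sigma$-stabilizable system and an initial state, of any prescribed positive norm, such that
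\[
\|x(t)\|^2\ge\beta_+^t\|x(0)\|^2,\qquad t\ge0.
\]
The system has one input and at most $H+1$ states, $B_t$ is constant, and $A_t$ takes at most two values.
\end{thm}

Both parts are built from one family of scalar sequences. In (b) the sequences describe a trajectory of the worst system. In (a) they supply the weights in an inequality that holds for all systems of the class.

\begin{lem}\label{lem1}
The minimum in Definition \ref{def2} exists, and it is less than $\beta/(1-\beta)$ if $1/2<\beta^H<1$. Let $s=s_H(\beta)$. There are $\rho\in(0,1]$ with $\beta\rho<1$, real sequences $(Y_m)_{m\ge0}$ and $(b_m)_{m\ge1}$ of order $O(\rho^m)$ with $Y_0,b_1,\dots,b_H>0$, and weights $w_1,\dots,w_H>0$, such that, with
\[
S_i=\sum_{m\ge i}\beta^mY_m,\qquad W_0=0,\qquad W_k=w_k+\beta W_{k-1},
\]
the following hold for $1\le k\le H$:
\begin{gather}
S_1=sY_0,\qquad S_k+\beta W_{k-1}b_k=sw_kb_k,\label{p1}\\
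S_{H+m}+\beta^mW_Hb_{H+m}=0\qquad(m\ge1),\label{p2}\\
\sum_{m\ge1}\beta^mY_m^2\le sY_0^2,\qquad\sum_{m\ge1}\beta^mb_{k+m}^2\le sb_k^2.\label{p3}
\end{gather}
If $\beta^H>1/2$, then in addition $\rho<1$, $W_H=W(\rho)$, and $b_m=Y_m-Y_{m-1}$ and $Y_{H+m}=\rho^mY_H$ for all $m\ge1$.
\end{lem}

\begin{lem}\label{lem2}
If $\sigma<s_H(\beta)$, there is a symmetric matrix $g$ with positive diagonal, depending only on $(\sigma,\beta,H)$, with the following property. For every $\sigma$-stabilizable system and all multipliers $(\lambda^t)_{t\ge0}$ of which finitely many are nonzero,
\begin{equation}\label{iqc}
\sum_{j\ge0}\sum_{k,l=0}^Hg_{kl}\ip{D_k(j)}{D_l(j)}\le\frac1{H^2}\sum_{t\ge0}\|F_t^\tp\lambda^t\|^2 .
\end{equation}
\end{lem}

Both lemmas are proved in the appendix. The matrix $g$ need not be positive semidefinite, so \eqref{iqc} is useful only if its cross terms can be controlled. They would vanish on average if the multipliers were successive conditional expectations. The matrix $M_t$ provides a deterministic substitute for that orthogonality.

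\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Take $g$ from Lemma \ref{lem2}.

\emph{Step 1: an estimate for the multipliers.} Let $T\ge0$ and suppose that $E_0,\dots,E_{T-1}$ are invertible, so that $E_T$ is defined. Let $f$ be a state-input pair and let $\lambda^T$ be any solution of
\begin{equation}\label{term}
E_T^\tp\lambda^T=F_T\iota f .
\end{equation}
Put $\lambda^t=L_t\lambda^{t+1}$ for $0\le t<T$, and $\lambda^t=0$ for $t>T$. We claim that
\begin{equation}\label{est}
\sum_{j\ge0}\sum_{k=0}^Hg_{kk}\|D_k(j)\|^2\le\|f\|^2 .
\end{equation}
Write $r^t=F_t^\tp\lambda^t$. Let $\tilde r^t=Ur^{t+1}$ for $t<T$ and $\tilde r^T=\iota f$. By \eqref{term} and the definition of $L_t$,
\[
M_t^\tp(U\lambda^{t+1}-\lambda^t)=F_t(r^t-\tilde r^t),\qquad0\le t\le T.
\]
Take the inner product with $\lambda^t$:
\begin{equation}\label{gal}
\ip{U\lambda^{t+1}-\lambda^t}{M_t\lambda^t}=\ip{r^t-\tilde r^t}{r^t}.
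\end{equation}
For $1\le k\le H$, block $j=t+H+1-k$ of $U\lambda^{t+1}-\lambda^t$ is $D_k(j)$. Hence the left sides of \eqref{gal} add up to
\[
X=\sum_{j\ge0}\ \sum_{0\le l<k\le H}g_{kl}\ip{D_k(j)}{D_l(j)} .
\]
No term is missed: pairs $(j,k)$ that correspond to $t>T$ have $D_k(j)=0$, and those that correspond to $t<0$ have $D_l(j)=0$ for all $l<k$.

On the right sides, fix a block $j\le T+H-1$. It occurs for $t_0\le t\le t_1$, where $t_0=\max\{0,j-H+1\}$ and $t_1=\min\{j,T\}$. We have $\tilde r_j^t=r_j^{t+1}$ for $t<t_1$, so
\[
2\sum_{t=t_0}^{t_1}\ip{r_j^t-\tilde r_j^t}{r_j^t}
=\Big(\|r_j^{t_0}\|^2+\sum_{t=t_0}^{t_1}\|r_j^t-\tilde r_j^t\|^2\Big)-\|\tilde r_j^{t_1}\|^2 .
\]
The vector $\tilde r_j^{t_1}$ equals $f$ if $j=T$ and is zero otherwise. Each of the at most $H$ vectors $r_j^t$ is a signed sum of at most $H$ of the vectors in the parenthesis. The parenthesis is therefore at least $H^{-2}\sum_t\|r_j^t\|^2$. Summing over $j$ gives
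\[
2X\ge H^{-2}\sum_t\|r^t\|^2-\|f\|^2 .
\]
Subtracting this from \eqref{iqc} proves \eqref{est}.

With $f=0$, \eqref{est} makes every $D_k(j)$ zero, and so $\lambda^T=0$. Thus $E_T$ is invertible, and by induction the algorithm is well defined at all times.

\emph{Step 2: the closed loop.} Let $\pi=E_t^{-1}\iota x$ and $z=F_t^\tp\pi$, so that $F_tz+M_t\pi=\iota x$. The first block of $M_t\pi$ is zero, so $\hat x_t=x$. Write $\hat u_t=K_tx$. Since $U^\tp$ deletes the first block and appends a zero block,
\[
L_t^\tp\iota x=U^\tp M_t\pi+F_{t+1}U^\tp z=F_{t+1}U^\tp z-U^\tp F_tz=\iota(\bar A_t+B_tK_t)x .
\]
In the last equality, all blocks except the first cancel. Let $\Phi(T,t)$ be the transition matrix of $\bar A_t+B_tK_t$, and let $G_Tx=(x,K_Tx)$. By \eqref{term}, $\ip{\lambda^T}{\iota x}=\ip f{G_Tx}$ for all $x$. It follows that
\[
\lambda_t^t=\Phi(T,t)^\tp G_T^\tp f,\qquad0\le t\le T.
\]
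On the other hand, $\lambda_t^t=\sum_kD_k(t)$. With $\Gamma=\sum_k1/g_{kk}$, the Cauchy--Schwarz inequality and \eqref{est} give
\begin{equation}\label{datko}
\sum_{t=0}^T\|\Phi(T,t)^\tp G_T^\tp f\|^2\le\Gamma\|f\|^2\qquad\text{for all $T$ and $f$.}
\end{equation}

\emph{Step 3: exponential decay.} By \eqref{datko}, $\|\Phi(T,t)\|^2\le\|G_T\Phi(T,t)\|^2\le\Gamma$. Taking $f=(v,0)$,
\[
(T-t+1)\|\Phi(T,t)^\tp v\|^2=\sum_{j=t}^T\|\Phi(j,t)^\tp\Phi(T,j)^\tp v\|^2\le\Gamma^2\|v\|^2 .
\]
Hence $\|\Phi(t+\ell,t)\|^2\le1/2$ for $\ell=\lceil2\Gamma^2\rceil$, and $\|G_T\Phi(T,t)\|^2\le2\Gamma\,2^{-(T-t)/\ell}$. The actual closed loop has $x(T)=\beta^{(T-t)/2}\Phi(T,t)x(t)$ and $u(T)=\sqrt\beta K_Tx(T)$. The result follows with $\beta_-=2^{-1/\ell}\beta$ and $\kappa=2\Gamma\max\{1,\beta\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
If $\beta^H\le1/2$, take the scalar system $x(t+1)=\sqrt{\beta_+}\,x(t)$ with $\beta_+=\sigma/(1+\sigma)>\beta$.

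Now let $\beta^H>1/2$, and take the data of Lemma \ref{lem1}. We use a scalar system fed through a delay line, at the end of which the input is multiplied by a sign $\theta_t=\pm1$:
\begin{equation}\label{line}
\begin{aligned}
y(t+1)&=\sqrt{\beta_+}\,\big(y(t)+\theta_tv_1(t)\big),\\
v_k(t+1)&=\sqrt{\beta_+}\,v_{k+1}(t)\quad(k<H),\qquad v_H(t+1)=u(t)/\varepsilon .
\end{aligned}
\end{equation}
The state is $x=(y,\sqrt{w_1}v_1,\dots,\sqrt{w_H}v_H)$.

We first verify $\sigma$-stabilizability. Given the state at time $t$, put $Y_0'=y(t)$, and put $b_k'=\theta_{t+k-1}v_k(t)$ and $Y_k'=Y_{k-1}'+b_k'$ for $1\le k\le H$. Continue with $Y_i'=\rho Y_{i-1}'$ and $b_i'=Y_i'-Y_{i-1}'$ for $i>H$. With all signs known, the inputs can be chosen so that
\[
y(t+m)=\beta_+^{m/2}Y_m',\qquad v_k(t+m)=\beta_+^{m/2}\theta_{t+m+k-1}b_{k+m}'\qquad(m\ge0).
\]
The resulting cost is
\[
J_t=\sum_{m\ge1}\beta_+^m\Big((Y_m')^2+\sum_{k=1}^Hw_k(b_{k+m}')^2+\varepsilon^2(b_{H+m}')^2\Big).
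\]
This is a quadratic form in $(Y_0',b_1',\dots,b_H')$. Its coefficients do not depend on $t$ or on the signs, and they are continuous at $(\beta_+,\varepsilon)=(\beta,0)$ because $\beta\rho^2<1$. At that point, by \eqref{ident} and $W_H=W(\rho)$, the form equals
\[
\sum_{k=1}^H\omega_k(Y_k')^2+\sum_{k=1}^H\beta W_{k-1}(b_k')^2 .
\]
Its coefficients are nonnegative. By \eqref{p1}, half of its gradient at $(Y_0,b_1,\dots,b_H)$ is $s(Y_0,w_1b_1,\dots,w_Hb_H)$. In the coordinates $(Y_0',\sqrt{w_k}b_k')$, its matrix is therefore symmetric and nonnegative, and has a positive eigenvector with eigenvalue $s$. By the Perron--Frobenius theorem, the form is at most $s\|x(t)\|^2$. Since $s<\sigma$, there is $\beta_+>\beta$ such that \eqref{line} is $\sigma$-stabilizable for all small $\varepsilon>0$ and all sign sequences.

Next, fix a controller and start from $y(0)>0$ and $v(0)=0$. Set $\theta_0=\dots=\theta_{H-1}=1$. The input $u(t)$ is chosen without knowledge of $\theta_{t+H}$, so we may define $\theta_{t+H}$ recursively to make $\theta_{t+H}u(t)\ge0$. As $v_1(t+H)$ is a positive multiple of $u(t)$, we have $\theta_tv_1(t)\ge0$ at all times. Hence $y(t)\ge\beta_+^{t/2}y(0)$.
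\end{proof}

The theorem determines the optimal rate for every pair $(\sigma,H)$.

\begin{cor}\label{cor1}
Let $q=\sigma/(1+\sigma)$.
\begin{enumerate}
\item[(i)] $\beta^*(\sigma,H)=\inf\{\beta:s_H(\beta)>\sigma\}$.
\item[(ii)] $3H\le s_H(1)\le4H$. Thus $\beta^*<1$ if $H>\sigma/3$, and $\beta^*>1$ if $H<\sigma/4$.
\item[(iii)] $\beta^*(\sigma,H)\ge q$, with equality if and only if $q^H\le1/2$. No rate below $q$ can be guaranteed even with an unlimited horizon.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Let $c>1$ and $\sigma'<c\,s_H(\beta)$. If $(A_t,B_t)$ is $\sigma'$-stabilizable, then $(A_t/\sqrt c,B_t)$ is $(\sigma'/c)$-stabilizable: divide $x(t+m)$ and $u(t+m-1)$ by $c^{m/2}$. Apply part (a) of the theorem to the latter system and multiply the gains by $\sqrt c$. This gives a rate below $c\beta$ for the former, so $\sigma'\le s_H(c\beta)$ by part (b). Therefore $s_H(c\beta)\ge c\,s_H(\beta)>0$. In particular $s_H$ is strictly increasing and unbounded, and (i) follows from the two parts of the theorem.

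(ii) Let $\beta=1$ and $p=1/(1-\rho)$. Then $W(\rho)=p(p-1)$, and $\Omega=\sum_k\omega_k=H-1+p$. Since $c_k\ge k$, the mean $\bar c=\Omega^{-1}\sum_k\omega_kc_k$ satisfies
\[
\Omega\bar c\ge H\big(p+(H-1)/2\big)\ge H\sqrt{p\Omega}.
\]
By convexity, $\sum_k\omega_k(y+c_kh)^2\ge\Omega(y+\bar ch)^2$. So if $Q_{\sigma,\rho}$ is positive semidefinite, then
\[
\sigma\ge\Omega\Big(1+\frac{\bar c^2}{W(\rho)}\Big)\ge H+(p-1)+\frac{H^2}{p-1}\ge3H .
\]
Conversely, by Cauchy--Schwarz, $Q_{\sigma,\rho}$ is positive semidefinite if $\sigma\ge\sum_k\omega_k(1+c_k^2/W(\rho))$. For $\sigma=4H$ and $p=H+1$ we have $c_k^2\le e^{1/4}k^2$ and $\sum_k\omega_kk^2\le\frac43H^2(H+1)$. The sum is then at most $2H+\frac43e^{1/4}H<4H$.

(iii) The system $x(t+1)=\sqrt q\,x(t)$ is $\sigma$-stabilizable, which gives the lower bound for any horizon. If $q^H\le1/2$, then $s_H(q)=\sigma$, and $\beta^*=q$ by (i) and strict monotonicity. Otherwise $s_H(q)<\sigma$ by Lemma \ref{lem1}, and $\beta^*>q$ by part (b).
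\end{proof}

We now impose \eqref{itec}. In the middle of a night the budget may be exhausted, so we assume nothing at such times. Call $t$ \emph{free} if $t\bmod2N\in\{0,\dots,N\}$. At a free time, the remaining constraints do not involve past inputs. We say that the system is \emph{$\sigma$-stabilizable with ITEC on radius $\bar x$} if, at every free time $t$ and for every $\|x(t)\|\le\bar x$, some input that satisfies \eqref{itec} achieves $J_t\le\sigma\|x(t)\|^2$. We use the horizon $2N$, the longest one used in \cite{AM}.

\begin{cor}\label{cor2}
Consider the systems \eqref{dyn} that are $\sigma$-stabilizable with ITEC on radius $\bar x\in(0,\infty)$.

\emph{(a)} Suppose that $\sigma<s_{N+1}(1)$. There are a controller with horizon $2N$ and constants $\gamma,\kappa'>0$ such that, for all these systems and all $\|x(0)\|\le\gamma\bar x$, the constraints \eqref{itec} hold and $J_0\le\kappa'\|x(0)\|^2$. The constants depend only on $\sigma$ and $N$, and not on $C$, $\bar u$ or $\bar x$.

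\emph{(b)} Suppose that $\sigma>s_{N+1}(1)$. For every controller with horizon $2N$ there are such a system and an initial state, of any prescribed positive norm, from which the state does not tend to zero.
\end{cor}

\begin{proof}
Let $0=t_0<t_1<\cdots$ be the free times. Then $t_{i+1}-t_i\le N$ and $t_{i+N+1}=t_i+2N$.

(a) Choose $\delta\in(0,1)$ with $\sigma'=(\sigma+2\delta)/(1-\delta)<s_{N+1}(1)$, and put $\ell=N\lceil\sigma/\delta\rceil$. In the cost, give $\|u(t)\|^2$ the weight
\[
\nu_t=1+\frac{\delta\bar x^2}{\ell}\Big(\frac1{\bar u^2}+\frac{\mathbf 1\{t\text{ lies in a night}\}}{C}\Big).
\]
Start at a free time from a state of norm $\bar x$ and apply the input given by the hypothesis. At one of the next $\lceil\sigma/\delta\rceil$ free times, hence within $\ell$ steps, the squared norm of the state is at most $\delta\bar x^2$. By \eqref{itec}, the weighted cost up to then is at most $(\sigma+2\delta)\bar x^2$. Scaling and repeating such segments gives an unconstrained input with weighted cost at most $\sigma'\|x\|^2$, from any state $x$ at any free time.

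Absorb $\sqrt{\nu_t}$ into the input, and regard each passage from $t_i$ to $t_{i+1}$ as one step. Its input is the list of inputs used. Its new state is the list $(x(t_{i+1}),\dots,x(t_i+1))$. Both lists are padded with zeros to $N$ blocks, and the dynamics use only the first block of the state. This lifted system is $\sigma'$-stabilizable, and at time $t_i$ its next $N+1$ steps are known. Theorem \ref{thm1}(a) with $\beta=1$ bounds the weighted cost by $\kappa'\|x(0)\|^2$. If $\|x(0)\|^2\le\delta\bar x^2/(\ell\kappa')$, the definition of $\nu_t$ then implies \eqref{itec}.

(b) Take system \eqref{line} with $H=N+1$, $\beta=1$ and a cost bound strictly between $s_{N+1}(1)$ and $\sigma$. Perform its $i$th step $(A,B)$ between $t_i$ and $t_{i+1}$. If this passage is a night and $N\ge2$, use the matrices $(\eta A,\eta B)$ first, $(\eta^{-1}I,0)$ last and $(I,0)$ in between. This multiplies the cost by at most $1+N\eta^2$. The inputs constructed in the proof of Theorem \ref{thm1}(b) have total energy at most $\varepsilon^2\sigma\|x\|^2/w_H$. For small $\eta$ and $\varepsilon$, the system is therefore $\sigma$-stabilizable with ITEC on radius $\bar x$.

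Only the inputs $u(t_i)$ have an effect. The sign $\theta_{i+N+1}$ first appears in the matrix of time $t_i+2N$, which is not known at time $t_i$. Choosing the signs as before gives $y(t_i)\ge y(0)$ for all $i$.
\end{proof}

The thresholds above are exact. We have made no attempt to optimize the constants $\kappa$, $\kappa'$ and $\gamma$.

\section{EXAMPLES}\label{secex}

For $H=1$, the form $Q_{\sigma,\rho}$ is positive semidefinite exactly when $\sigma\ge\beta/(1-\beta\rho)+1/\rho-1$. If $\beta>1/2$, the best choice is $\rho=1/(2\beta)$, and $s_1(\beta)=4\beta-1$. Hence
\[
\beta^*(\sigma,1)=\begin{cases}\sigma/(1+\sigma),&\sigma\le1,\\(1+\sigma)/4,&\sigma\ge1.\end{cases}
\]
In this case $g_{10}>0$, and for $\beta=1$ Algorithm \ref{algo} minimizes $\|u\|^2+\|A_tx+B_tu\|^2/g_{10}$. This greedy rule stabilizes the whole class when $\sigma<3$, and no rule does when $\sigma>3$.

Table \ref{tab} illustrates a large cost bound, $\sigma=100$. Its first two rows come from the formula in \cite[Theorem 5.4]{GPSW} with all controllability constants equal to $1+\sigma$ and no terminal weight. They remain valid for nonlinear systems. The other rows follow from Corollary \ref{cor1}.

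\begin{table}[ht]
\caption{Horizons for $\sigma=100$}\label{tab}
\begin{tabular}{|l|c|}
\hline
Stability by \cite{GPSW}, one input of each plan applied&$H\ge464$\\\hline
Stability by \cite{GPSW}, half of each plan applied&$H\ge139$\\\hline
Same guaranteed rate as with an unlimited horizon&$H\ge70$\\\hline
Stability by Algorithm \ref{algo}&$H\ge34$\\\hline
No controller stabilizes the class&$H\le24$\\\hline
\end{tabular}
\end{table}

A strategy that requires the norm to contract within the horizon cannot be feasible on the whole class when $H\le100$. Indeed, take the scalar system with $B_t=0$, with $A_t=0$ when $101$ divides $t+1$, and with $A_t=1$ otherwise. It is $100$-stabilizable, and its state is constant during the first $100$ steps.

\section{CONCLUSION}\label{seccon}

For time-varying linear systems we found the exact worst-case relation between the cost bound, the horizon and the contraction rate. A linear receding horizon strategy with relaxed dynamics comes arbitrarily close to the optimal rate, and a delay line with a hidden sign shows that no deterministic controller improves on it. Under interval-wise energy constraints, the same critical level governs local stabilization. We have not treated the borderline case $\sigma=s_H(\beta)$, the optimal rate for a fixed state dimension below $H+1$, or the smallest cost that can be guaranteed.

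\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{lem1}]
\emph{Existence of the minimum.} Let $\beta^H>1/2$. For fixed $\rho$ and large $\sigma$, the form $Q_{\sigma,\rho}$ is positive definite. If $\beta<1$, consider also $\sigma=\beta/(1-\beta)$, for which $c_k=k$. The coefficient of $y^2$ is then
\[
\frac{\beta^{H+1}(1-\rho)}{(1-\beta)(1-\beta\rho)}>0.
\]
As $\rho\to1$, the off-diagonal entry tends to $-\beta(1-\beta^H)/(1-\beta)^2$, and the determinant tends to
\[
\beta^2\big(\beta^{2H}-(1-\beta^H)^2\big)/(1-\beta)^4>0.
\]
So the form is positive definite for some $\rho$, and remains so for slightly smaller $\sigma$. The infimum is thus below $\beta/(1-\beta)$.

Semidefiniteness implies $\sigma\ge\sum_k\omega_k\ge\beta$ and $\sigma W(\rho)\ge\beta^H$. At the right end of the range of $\rho$, the sum $\sum_k\omega_k$ tends to $\beta/(1-\beta)$ if $\beta<1$ and to infinity otherwise. At the left end, $W(\rho)\to0$. A minimizing sequence therefore stays in a compact set of pairs, and the minimum is attained at some $(s,\rho)$.

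\emph{The weights.} In both cases of Definition \ref{def2}, we take $b_1,\dots,b_H$ from \eqref{bk} with $\sigma=s$. Thus $b_H=1$ and $sb_{k-1}^2=\beta(1+s)b_k^2$. Once a positive sequence $Y$ is chosen, the second equation of \eqref{p1} defines $w_1,\dots,w_H>0$ recursively. That equation gives $sW_kb_k^2=S_kb_k+\beta(1+s)W_{k-1}b_k^2$, and hence
\begin{equation}\label{WH}
sW_H=\sum_{k=1}^HS_kb_k .
\end{equation}
The second inequality of \eqref{p3} needs checking only for $k=H$. Indeed, if it holds for some $k\ge2$, then $\sum_{m\ge1}\beta^mb_{k-1+m}^2\le\beta(1+s)b_k^2=sb_{k-1}^2$.

\emph{The case $\beta^H\le1/2$.} Here $b_1=\dots=b_H=1$. Take $\rho=1$, $Y_m=1$, and $b_i=-\beta^H/(1-\beta^H)$ for $i>H$. Then $S_i=\beta^i/(1-\beta)$, so $S_1=s$. By \eqref{WH}, $W_H=(1-\beta^H)/(1-\beta)$, which gives \eqref{p2}. Since $|b_i|\le1$ for all $i$, \eqref{p3} holds.

\emph{The case $\beta^H>1/2$.} By the minimality of $s$, no form $Q_{s,\rho'}$ is positive definite. So $Q_{s,\rho}$ is singular. Its off-diagonal entry is negative, so it has rank one and its kernel is spanned by a vector $(Y_0,1)$ with $Y_0>0$. The derivative of the determinant with respect to $\rho$ is a positive multiple of $\partial_\rho Q_{s,\rho}(Y_0,1)$. It must vanish, since otherwise a nearby $\rho'$ would give a positive definite form.

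Put $Y_k=Y_0+c_k$ for $k\le H$. For $i>H$, put $Y_i=\rho Y_{i-1}$ and $b_i=Y_i-Y_{i-1}$. Then $S_i=\sum_{k=i}^H\omega_kY_k$ for $1\le i\le H$, and the two kernel equations read
\[
sY_0=S_1,\qquad sW(\rho)=\sum_{k=1}^H\omega_kY_kc_k=\sum_{k=1}^HS_kb_k .
\]
The first completes \eqref{p1}. The second and \eqref{WH} give $W_H=W(\rho)$. Now \eqref{p2} follows from $S_{H+m}=(\beta\rho)^m\omega_HY_H$ and $b_{H+m}=-(1-\rho)\rho^{m-1}Y_H$.

Since $W'(\rho)=\beta^H(1-\beta\rho^2)/((1-\rho)^2(1-\beta\rho)^2)$, the equation $\partial_\rho Q_{s,\rho}(Y_0,1)=0$ reads
\[
s=\frac{\beta(1-\rho)^2}{1-\beta\rho^2}\,Y_H^2=\sum_{m\ge1}\beta^mb_{H+m}^2 .
\]
This is the second part of \eqref{p3} for $k=H$. Combining it with $Q_{s,\rho}(Y_0,1)=0$ and \eqref{ident} gives the first part:
\[
sY_0^2=\sum_{k=1}^H\omega_kY_k^2-sW(\rho)=\sum_{k=1}^{H-1}\beta^kY_k^2+\frac{\beta^HY_H^2}{1-\beta\rho^2}=\sum_{m\ge1}\beta^mY_m^2 .\qedhere
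\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Take the data of Lemma \ref{lem1}. For $m\ge1$ define vectors $a^m$ and $\hat a^m$, indexed by $0\le k\le H$, by
\[
a_k^m=S_{m+k}+\beta^mW_kb_{m+k},\qquad\hat a_k^m=a^m_{\max\{k-1,0\}} .
\]
By \eqref{p2}, $a_H^m=0$. Put $d=\hat a^1$ and $e^m=a^m-\hat a^{m+1}$. From \eqref{p1} and the definitions,
\[
d=s\,(Y_0,w_1b_1,\dots,w_Hb_H),\qquad e^m=\beta^m(Y_m,w_1b_{m+1},\dots,w_Hb_{m+H}).
\]
Thus every $d_k$ is positive, and \eqref{p3} says that
\begin{equation}\label{diag}
\sum_{m\ge1}\beta^{-m}(e_k^m)^2\le d_k^2/s,\qquad0\le k\le H.
\end{equation}
Let $\mu_k^m=a_k^m-a_{k+1}^m$ for $0\le k<H$, and let $\Lambda=\sum_m\beta^{-m}\|\mu^m\|^2$. This sum is finite because $a^m=O((\beta\rho)^m)$ and $\beta\rho^2<1$. It is positive because $\sum_k\mu_k^1=S_1>0$. With $\sigma'=(\sigma+s)/2$ and $\chi=\sigma+\beta(1+\sigma)$, define
\begin{equation}\label{gdef}
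g=\frac{\sigma'-\sigma}{H^2\chi\Lambda}\Big(\frac{dd^\tp}{\sigma'}-\sum_{m\ge1}\beta^{-m}e^m(e^m)^\tp\Big).
\end{equation}
Its diagonal is positive by \eqref{diag}, since $\sigma'<s$.

Now take a $\sigma$-stabilizable system and multipliers $\lambda^t$. Let $r^t=F_t^\tp\lambda^t$, with $r^t=0$ for $t<0$. For $a\in\mathbb R^{H+1}$ write
\[
D[a](j)=\sum_{k=0}^Ha_kD_k(j),\qquad R(j)=\sum_{t=j-H+1}^j\|r_j^t\|^2 .
\]
Fix $\tau\ge0$. Start the system at time $\tau$ from $\xi_0=D[d](\tau)$ and apply the input of Definition \ref{def1}. Put $\xi_m=\beta^{-m/2}x(\tau+m)$ and $\zeta_m=(\xi_{m-1},\beta^{-m/2}u(\tau+m-1))$. Then
\begin{equation}\label{traj}
\sum_{m\ge1}\beta^m\|\xi_m\|^2\le\sigma\|\xi_0\|^2,\qquad\sum_{m\ge1}\beta^m\|\zeta_m\|^2\le\chi\|\xi_0\|^2 .
\end{equation}
Let $m\ge1$ and $0\le k<H$, and set $j=\tau+m-1$ and $t=j+1-H+k$. By \eqref{Ft} and the dynamics,
\[
\ip{\lambda_j^t}{\xi_{m-1}}-\ip{\lambda_{j+1}^t}{\xi_m}=\ip{r_j^t}{\zeta_m}.
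\]
Here $\lambda_j^t=\sum_{l\le k+1}D_l(j)$ and $\lambda_{j+1}^t=\sum_{l\le k}D_l(j+1)$. Multiply by $\mu_k^m$ and sum over $k$. Because $a_H^m=0$, the result is
\[
\ip{D[\hat a^m](j)}{\xi_{m-1}}-\ip{D[a^m](j+1)}{\xi_m}\le\|\mu^m\|\,R(j)^{1/2}\,\|\zeta_m\| .
\]
Sum over $m$. Only finitely many terms are nonzero, and we obtain
\[
\|\xi_0\|^2\le\sum_{m\ge1}\ip{D[e^m](\tau+m)}{\xi_m}+\sum_{m\ge1}\|\mu^m\|\,R(\tau+m-1)^{1/2}\,\|\zeta_m\| .
\]
By \eqref{traj} and Cauchy--Schwarz, $\|\xi_0\|\le\sqrt{\sigma P_\tau}+\sqrt{\chi P_\tau'}$, where
\[
P_\tau=\sum_{m\ge1}\beta^{-m}\|D[e^m](\tau+m)\|^2,\qquad
P_\tau'=\sum_{m\ge1}\beta^{-m}\|\mu^m\|^2R(\tau+m-1).
\]
One more application of Cauchy--Schwarz gives
\[
\frac{\|D[d](\tau)\|^2}{\sigma'}\le P_\tau+\frac{\chi}{\sigma'-\sigma}P_\tau' .
\]
Finally, sum over $\tau\ge0$ and enlarge the sums on the right to all $j\ge0$:
\[
\sum_{j\ge0}\Big(\frac{\|D[d](j)\|^2}{\sigma'}-\sum_{m\ge1}\beta^{-m}\|D[e^m](j)\|^2\Big)
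\le\frac{\chi\Lambda}{\sigma'-\sigma}\sum_{t\ge0}\|r^t\|^2 .
\]
By \eqref{gdef}, this is \eqref{iqc}.
\end{proof}

\end{document}
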